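# A short derivation of the minimax quadratic estimator of residual variance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Buckley, Eagleson & Silverman (1988) found the estimator of residual variance that has minimax mean squared error under a roughness constraint, among nonnegative quadratic estimators that are unbiased for straight lines. The errors are taken to be normal, and the ratio of the roughness bound to the variance is treated as given. A short proof of their theorem is presented. The tuning constant is defined in advance by a monotone equation, and matching lower and upper bounds then follow from one weighted average and two applications of the Cauchy–Schwarz inequality. The same argument gives the minimax risk and shows that the optimal estimator is unique in its class.

*Some key words:* Cauchy–Schwarz inequality; Least favourable prior; Minimax; Quadratic estimator; Roughness penalty.

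## 1. INTRODUCTION

### 1·1. *The regression problem*

Suppose that

$$Y_i=g(t_i)+\varepsilon_i\quad(i=1,\ldots,n),$$

where $n\ge3$, the design points $0<t_1<\dots<t_n<1$ are fixed, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables with $\sigma^2>0$. The aim is to estimate $\sigma^2$. Of the curve $g$ it is assumed only that it has an absolutely continuous derivative and that, for a given $C>0$,

$$\int_0^1\{g''(t)\}^2\,dt\le C.\tag{1·1}$$

### 1·2. *Earlier work on the minimax estimator*

Buckley, Eagleson & Silverman (1988, Theorem 2·1) solved the minimax problem exactly within a class of quadratic estimators. Their proof introduces a Lagrange multiplier and bounds the Lagrangian below by a second functional. The two functionals are shown to agree on diagonal matrices by maximizing a convex function over a polyhedron. The diagonal problem is then solved with an auxiliary maximum held fixed, which leaves a one-parameter family of candidates and a final minimization over that family.

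The proof given here needs no multiplier, no reduction to a diagonal problem, no extreme-point argument and neither of the last two minimizations. It exhibits a probability distribution on the ends of the axes of the constraint ellipsoid. Under this distribution the average risk of every competitor is at least the maximum risk of the proposed estimator.

Several ingredients are borrowed. The estimator is due to Buckley et al. (1988), as is the device of evaluating the risk on the axes and discarding off-diagonal terms, which they relate to an argument of Speckman (1985). Fixing a threshold by a piecewise linear equation and then verifying matching bounds is the method used for the linear minimax estimator of Pinsker (1980); see Tsybakov (2009, Ch. 3). Bounding a maximum risk below by an average risk is standard in decision theory. Donoho & Nussbaum (1990) treat the related problem of minimax quadratic estimation of a quadratic functional.

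Later papers on the variance problem include Ullah & Zinde-Walsh (1992) and Fujioka (1994), the second of which concerns the maximum mean squared errors of minimax estimators. I have not had access to the text of either, and so claim no priority for the formulae for the tuning constant and the risk. The contribution intended here is the proof. The only earlier proof known to me is the one described above.

## 2. MAIN RESULTS

### 2·1. *The class of estimators*

This section states and interprets the results; the proofs are in § 3.

Write $g$ also for the vector with elements $g(t_i)$. Among curves taking these values, the integral in (1·1) is minimized by the natural cubic interpolating spline, and its minimum is a quadratic form $g^{\mathrm T}\Omega g$ (Green & Silverman, 1994, Ch. 2). The mean vectors allowed by (1·1) are therefore those with $g^{\mathrm T}\Omega g\le C$.

The matrix $\Omega$ depends only on the design. It is symmetric and nonnegative-definite, and its null space consists of the vectors arising from straight lines. Let $\phi_1,\ldots,\phi_n$ be orthonormal eigenvectors of $\Omega$, with eigenvalues

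$$0=\omega_1=\omega_2<\omega_3\le\dots\le\omega_n.$$

No other property of splines will be used. Sums without stated limits run from $3$ to $n$.

A quadratic form in $Y$ is nonnegative, and unbiased for $\sigma^2$ whenever the curve is a straight line, exactly when it can be written as

$$\hat\sigma^2=Y^{\mathrm T}DY/\operatorname{tr}(D)\quad(D\in\Delta),$$

where $\Delta$ is the set of nonzero symmetric nonnegative-definite matrices with $D\phi_1=D\phi_2=0$. Its mean squared error is

$$M(D,g)=\frac{(g^{\mathrm T}Dg)^2+4\sigma^2g^{\mathrm T}D^2g+2\sigma^4\operatorname{tr}(D^2)}{\{\operatorname{tr}(D)\}^2}.\tag{2·1}$$

These two standard facts are verified in § 3·1. The criterion to be minimized is

$$M(D)=\max\{M(D,g):g^{\mathrm T}\Omega g\le C\}.$$

### 2·2. *The minimax estimator*

For $i=1,\ldots,n$ and $\alpha\ge0$, define

$$w_i=\omega_i(1+4\sigma^2\omega_i/C)^{-1/2},\qquad D^\dagger_\alpha=\sum_{i=1}^n\min(1,\alpha w_i)\,\phi_i\phi_i^{\mathrm T},$$

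and write $x_+=\max(x,0)$. The following statement contains the whole of Theorem 2·1 of Buckley et al. (1988).

**THEOREM 2·1.** *The matrix $D^\dagger_\alpha$ belongs to $\Delta$ for every $\alpha>0$. The equation*

$$\sum w_i(1-aw_i)_+=\frac{C^2a}{2\sigma^4}\tag{2·2}$$

*has exactly one positive root $a$, which depends only on $C/\sigma^2$, $n$ and the design. For every $D$ in $\Delta$,*

$$M(D)\ge M(D^\dagger_a)=\frac{2\sigma^4}{\operatorname{tr}(D^\dagger_a)},\tag{2·3}$$

*with equality if and only if $D$ is a positive multiple of $D^\dagger_a$.*

The usual unbiased estimator of a normal variance on $\nu$ degrees of freedom has mean squared error $2\sigma^4/\nu$. Thus $\operatorname{tr}(D^\dagger_a)$ can be read as the number of degrees of freedom that remain when the curve is known only to satisfy (1·1).

### 2·3. *An alternative criterion*

Buckley et al. (1988) also consider the criterion $K(D)$, defined in the same way as $M(D)$ but with the term $4\sigma^2g^{\mathrm T}D^2g$ deleted from (2·1). Their Theorem 2·2 follows from the same proof.

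**THEOREM 2·2.** *Theorem 2·1 remains true if $M$ is replaced by $K$, and $w_i$ is replaced by $\omega_i$ both in (2·2) and in the definition of $D^\dagger_\alpha$.*

### 2·4. *The estimator as a weighted mean*

The following interpretation is not needed for the proof, but explains why it is short. Each statistic $Z_i=(\phi_i^{\mathrm T}Y)^2$ with $i\ge3$ is an estimator of $\sigma^2$, with bias $(\phi_i^{\mathrm T}g)^2$. Given $g$ these statistics are independent, and if $g$ lies on an axis of the ellipsoid then at most one of them is biased. Their errors $Z_i-\sigma^2$ are consequently orthogonal under any prior carried by the axes. The best weighted mean of the $Z_i$ then has weights inversely proportional to their mean squared errors.

Under the prior used in § 3·2 these mean squared errors are $2\sigma^4/d_i$, where $d_i=\min(1,aw_i)$. The best weighted mean is thus $\sum d_iZ_i/\sum d_i$, which is the estimator of Theorem 2·1. Equation (2·2) says that the prior has total mass one.

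## 3. TECHNICAL DETAILS

### 3·1. *Preliminaries*

For any symmetric matrix $D$,

$$Y^{\mathrm T}DY-\sigma^2\operatorname{tr}(D)=g^{\mathrm T}Dg+2g^{\mathrm T}D\varepsilon+\{\varepsilon^{\mathrm T}D\varepsilon-\sigma^2\operatorname{tr}(D)\}.$$

The last two terms have mean zero, and they are uncorrelated because $\varepsilon$ and $-\varepsilon$ have the same distribution. Their variances are $4\sigma^2g^{\mathrm T}D^2g$ and $2\sigma^4\operatorname{tr}(D^2)$, the second being found by diagonalizing $D$. This proves (2·1).

The same expansion shows that $Y^{\mathrm T}DY$ is unbiased for all straight lines exactly when $\operatorname{tr}(D)=1$ and $g^{\mathrm T}Dg=0$ on the span of $\phi_1$ and $\phi_2$. For nonnegative-definite $D$ the second condition is equivalent to $D\phi_1=D\phi_2=0$, which gives the description of $\Delta$.

### 3·2. *Proof of the theorems*

For $\alpha>0$ the first two eigenvalues of $D^\dagger_\alpha$ vanish and the others are positive, so $D^\dagger_\alpha\in\Delta$. As a function of $a\ge0$, the left side of (2·2) is continuous, nonincreasing and positive at zero, while the right side increases strictly from zero to infinity. Hence there is exactly one positive root, and it is determined by $C/\sigma^2$ and the $\omega_i$.

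For $i\ge3$ put

$$d_i=\min(1,aw_i),\qquad r_i=C/\omega_i,\qquad p_i=\frac{2\sigma^4w_i(1-d_i)}{C^2a},$$

and let $T=\sum d_i=\operatorname{tr}(D^\dagger_a)$. The $p_i$ are nonnegative, and they sum to one by (2·2). The definition of $w_i$ may be written as

$$r_i^2+4\sigma^2r_i=C^2/w_i^2.\tag{3·1}$$

Since each $d_i$ equals either $aw_i$ or $1$, the definition of $p_i$ and equation (2·2) give, respectively,

$$p_iC^2/w_i^2=2\sigma^4(d_i^{-1}-1),\qquad C^2a^2=2\sigma^4\sum d_i(1-d_i).\tag{3·2}$$

*Lower bound.* Let $D\in\Delta$. Rescaling $D$ does not change (2·1), so assume that $\operatorname{tr}(D)=1$. In the basis $\{\phi_i\}$, let $x_i=\phi_i^{\mathrm T}D\phi_i$ be the diagonal elements of $D$, and let $S$ be the sum of squares of its off-diagonal elements. Then

$$\sum x_i=1,\qquad \phi_i^{\mathrm T}D^2\phi_i\ge x_i^2,\qquad\operatorname{tr}(D^2)=\sum x_j^2+S.$$

For each $i\ge3$ the vector $g=r_i^{1/2}\phi_i$ satisfies $g^{\mathrm T}\Omega g=C$, so (2·1) and (3·1) give

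$$M(D)\ge C^2x_i^2/w_i^2+2\sigma^4\Bigl(\sum x_j^2+S\Bigr).$$

Average these inequalities with weights $p_i$ and use the first identity in (3·2). The result is

$$M(D)\ge2\sigma^4\Bigl(\sum x_i^2/d_i+S\Bigr)\ge2\sigma^4/T,\tag{3·3}$$

because $1=(\sum x_i)^2\le T\sum x_i^2/d_i$ by the Cauchy–Schwarz inequality. Equality in the last step of (3·3) requires $S=0$ and $x_i=d_i/T$ for all $i\ge3$, that is $D=D^\dagger_a/T$.

*Upper bound.* Now take $D=D^\dagger_a$ and any $g$ with $g^{\mathrm T}\Omega g\le C$. The numbers $u_i=(\phi_i^{\mathrm T}g)^2/r_i$ are nonnegative and satisfy $\sum u_i\le1$. By the Cauchy–Schwarz inequality, then (3·1), and finally $d_i\le aw_i$,

$$
\begin{aligned}
(g^{\mathrm T}Dg)^2+4\sigma^2g^{\mathrm T}D^2g
&=\Bigl(\sum u_ir_id_i\Bigr)^2+4\sigma^2\sum u_ir_id_i^2\\
&\le\sum u_id_i^2(r_i^2+4\sigma^2r_i)
=C^2\sum u_id_i^2/w_i^2\le C^2a^2.
\end{aligned}
$$

Hence, by (2·1) and the second identity in (3·2),

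$$M(D^\dagger_a)\le\Bigl(C^2a^2+2\sigma^4\sum d_i^2\Bigr)\Big/T^2=2\sigma^4/T.$$

Together with (3·3), this proves Theorem 2·1. □

For Theorem 2·2, set $w_i=\omega_i$ and delete every term carrying the factor $4\sigma^2$. Identity (3·1) becomes $r_i^2=C^2/\omega_i^2$, and each step holds as before. □

### 3·3. *Calculating the tuning constant*

Equation (2·2) can be solved without iteration. For each $k=3,\ldots,n$,

$$\sum_{i=3}^kw_i(1-aw_i)\le\sum w_i(1-aw_i)_+=\frac{C^2a}{2\sigma^4}.$$

The $w_i$ are nondecreasing by (3·1), so equality holds when $k$ is the last index with $aw_k<1$. There is such an index $k\ge3$ because the right side is positive. Rearranging gives

$$a=\max_{3\le k\le n}\ \frac{w_3+\dots+w_k}{C^2/(2\sigma^4)+w_3^2+\dots+w_k^2}.$$

The constant for the criterion $K$ is obtained by replacing each $w_i$ by $\omega_i$.
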